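# The Randomness Needed for Almost Perfect Load Balancing: Memoryless Rounding on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete load balancing via matchings, matched nodes average their loads and a rounding rule places the excess token. Berenbrink et al. recently proved that independent fair coins reach discrepancy 3 within the spectral bound for divisible load. We ask how much of this randomness is necessary. We allow every *memoryless* rule, whose decision may depend on the two loads, the edge, the round, the entire graph and a shared random seed.

Consider the union of a fixed number $\Delta\ge3$ of random perfect matchings on $n$ nodes. For polynomial initial discrepancy, the spectral bound is $O(\log n)$. We prove that at this time scale there is a sharp threshold at $\log_2 n$ random bits. With $(1-\varepsilon)\log_2 n$ bits, some input of discrepancy $\Omega(\log n)$ keeps its discrepancy under every seed. This matches the upper bound for arbitrary rounding. With $(1+o(1))\log_2 n$ bits, discrepancy 3 is attainable with probability $1-o(1)$.

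On the same graphs, deterministic memoryless rules need $\Omega(\log n\,\log\log n/\log\log\log n)$ rounds to reach any constant discrepancy. This is nearly optimal: every expanding balancing circuit of constant period has a deterministic memoryless rule that reduces polynomial discrepancy to 2 in $O(\log n\,(\log\log n)^5)$ rounds.

## 1 Introduction

In iterative load balancing, each of the $n$ nodes of a graph holds a number of indivisible tokens. Every round activates a matching, and the two ends of each matching edge share their tokens as evenly as they can. The aim is to make the *discrepancy*, the largest load minus the smallest, as small as possible.

If load were divisible, the process would be linear. A spectral estimate would then bound the time to reduce the discrepancy from $K$ to $1$. On a bounded-degree expander this *spectral bound* is $O(\log(Kn))$. With indivisible tokens, an odd sum leaves one *excess token*, and its placement matters. Rabani, Sinclair and Wanka [RSW98] showed that on such expanders any placement gives discrepancy $O(\log n)$ within the spectral bound. Berenbrink, Elsässer, Friedetzky, Hosseinpour, Kaaser, Kling and Sauerwald [BEF+25] showed that placing every excess token by a fair coin gives discrepancy 3, on any connected graph.

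The latter process keeps no state besides the loads, but it uses a fresh coin for every edge and round. Some deterministic placements are clearly poor. For example, if the heavier node always keeps the excess token, then nothing moves once neighbouring loads differ by at most one. This does not exclude a better rule, perhaps one that changes from round to round and is tailored to the graph.

**Question.** Can a memoryless rule reach constant discrepancy within the spectral bound without randomness? If not, how many random bits does it need?

**Our Results.** A *$b$-bit scheme* draws one seed of $b$ bits and shows it to all nodes. The seed selects the matchings and a rule, which may be any function of the round, the edge and the two current loads. The input is chosen without knowledge of the seed.

**Theorem** (simplified version of Theorems 2.4–2.6). *Fix $\Delta\ge3$, $0<\varepsilon\le1$ and $C>0$. Let $G$ be the union of $\Delta$ independent random perfect matchings on $n$ nodes. With probability $1-o(1)$, the following statements hold for $G$.*

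1. *Every scheme with at most $(1-\varepsilon)\log_2 n$ bits has an input of discrepancy $\Theta(\log n)$ whose discrepancy is unchanged after $C\log n$ rounds, for every seed.*
2. *For $K\le n^{O(1)}$, some scheme with $(1+o(1))\log_2 n$ bits reduces the discrepancy from $K$ to 3 in $O(\log n)$ rounds, with probability $1-o(1)$ on each input.*
3. *For constant $D\ge2$ and $D<K\le n^{O(1)}$, the best deterministic scheme reduces the discrepancy from $K$ to $D$ in a number of rounds between*
$$\Omega\left(\frac{\log n\,\log\log n}{\log\log\log n}\right)\qquad\text{and}\qquad O\left(\log n\,(\log\log n)^5\right).$$

So the theorem of [BEF+25] has no deterministic memoryless counterpart, even if 3 is relaxed to $o(\log n)$. Below the threshold, the best rule is no better than the worst one, up to a constant factor. Table 1 summarizes the bounds.

| Reference | Random bits | Rounds | Discrepancy |
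|---|---|---|---|
| [RSW98], every rule | $0$ | $O(\log n)$ | $O(\log n)$ |
| [BEF+25] | $O(n\log n)$ | $O(\log n)$ | $3$ |
| Thm. 2.4, lower bound | $(1-\varepsilon)\log_2 n$ | $O(\log n)$ | $\Omega(\log n)$ |
| Thm. 2.5 | $(1+o(1))\log_2 n$ | $O(\log n)$ | $3$ |
| Thm. 2.4, lower bound | $(1-\varepsilon)\log_2 n$ | $\Omega\big(\frac{\log n\log\log n}{\log\log\log n}\big)$ | $O(1)$ |
| Thm. 2.6 | $0$ | $O(\log n(\log\log n)^5)$ | $2$ |

*Table 1: Memoryless rounding on a random circuit of constant period, with polynomial initial discrepancy.*

### 1.1 Related Work

Friedrich and Sauerwald [FS09] analyzed randomized rounding on general graphs. Sauerwald and Sun [SS12] obtained a large constant discrepancy within the spectral bound for circuits of constant period and for random matchings on regular graphs. The constant 3 and the extension to all graphs are due to [BEF+25].

The earlier logarithmic lower bounds that we know concern particular rules or one pass through a particular network. For instance, Friedrich, Sauerwald and Vilenchik [FSV09] treat one hypercube pass with all balancers pointing up. Mavronicolas and Sauerwald [MS10] study randomly oriented passes, and show that their guarantee for a fixed input does not extend to all inputs at once. For diffusion, Berenbrink et al. [BKK+19] exhibit rounding schemes whose discrepancy is proportional to the diameter. Our lower bound covers all memoryless rules and any constant multiple of the spectral bound.

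Some restriction on the algorithm and the graph is unavoidable. Akbari, Berenbrink and Sauerwald [ABS16] reach discrepancy $O(\Delta)$ deterministically by simulating the continuous process and remembering past flows. Klugerman and Plaxton [KP92] prove that counting networks of depth $O(\log n)$ exist when $n$ is a power of two and any two nodes may be matched.

The closest lower-bound technique is due to Plaxton and Suel [PS00]. They prove that shuffle-unshuffle sorting networks need depth $\Omega(\log n\log\log n/\log\log\log n)$.

**Road Map.** Section 2 contains the model and the theorems, Section 3 outlines the proofs, and Section 4 lists open problems. Sections 5 and 6 develop the lower bound. Section 7 constructs the deterministic rule, and Section 8 proves the main theorems. Standard tools are in the appendix.

## 2 Model and Main Results

Logarithms are natural unless a base is shown, and $n$ is sufficiently large. The load vector after round $t$ is $x^{(t)}\in\mathbb N_0^V$, and $\operatorname{disc}(x)=\max_vx_v-\min_vx_v$.

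### 2.1 Process Definition

Let $\mathbf M^{(1)},\mathbf M^{(2)},\dots$ be matchings of a graph $G=(V,E)$. In round $t$, the ends of each edge $\{u,v\}\in\mathbf M^{(t)}$ receive the floor and the ceiling of $(x^{(t-1)}_u+x^{(t-1)}_v)/2$. Unmatched nodes keep their loads.

**Definition 2.1.** A *(memoryless) rule* specifies which endpoint receives the ceiling, as a function of $t$, the edge $\{u,v\}$ and the pair $(x_u^{(t-1)},x_v^{(t-1)})$. A *$b$-bit scheme* assigns a sequence of matchings of $G$ and a rule to every seed in $\{0,1\}^b$. It is run with a uniform seed, and it is *deterministic* if $b=0$.

Every rule is *monotone*: increasing some loads never decreases a later load. Also, the maximum load never increases and the minimum load never decreases (Lemma A.1).

### 2.2 Properties of Matchings

We also write $\mathbf M^{(t)}$ for the matrix that averages along the matching. A *balancing circuit* repeats $\Delta$ matchings periodically, and its graph is their union.

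**Definition 2.2.** A circuit is *$\gamma$-expanding* if the second largest eigenvalue of $\mathbf P=\frac1\Delta\sum_{i=1}^\Delta\mathbf M^{(i)}$ is at most $1-\gamma$.

The matrix $\mathbf P$ is symmetric, stochastic and positive semidefinite. We treat $\Delta$ and $\gamma>0$ as constants. The spectral bound is then $O(\log(Kn))$ (Lemma A.2), so the main result of Berenbrink et al. specializes as follows.

**Theorem 2.3** ([BEF+25, Theorem 2.3 and Corollary 8.2]). *Fix $0<\alpha<1$ and consider a $\gamma$-expanding circuit in which all excess tokens are placed by independent fair coins. Every input of discrepancy at most $K$ has discrepancy at most 3 after $O(\log(Kn))$ rounds, with probability at least $1-\exp(-\log^{1-\alpha}n)$.*

For even $n$ and $\Delta\ge3$, the *random circuit* consists of $\Delta$ independent uniform perfect matchings. Let $G_{n,\Delta}$ be their union, with parallel edges merged. Friedman [Fri08] proved that, with probability $1-o(1)$, the sum of their adjacency matrices has second eigenvalue at most $2\sqrt{\Delta-1}+o(1)$. In that case the circuit is $(1/50)$-expanding.

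### 2.3 Main Results

Write
$$L_K:=\log\frac{\log n}{K}.$$

**Theorem 2.4.** *Fix $\Delta\ge3$ and $0<\varepsilon\le1$. There is $c>0$ such that, with probability $1-o(1)$, the graph $G_{n,\Delta}$ has the following property. For every integer $1\le K\le c\log n$ and every scheme with at most $(1-\varepsilon)\log_2n$ bits, there is an input $x^{(0)}\in\{0,\dots,K\}^V$ such that, for every seed,*
$$\operatorname{disc}(x^{(t)})=K\qquad\text{for all }\ 0\le t\le c\log n\cdot\frac{L_K}{\log L_K}.$$

The next two theorems use the matchings of the given circuit.

**Theorem 2.5.** *Fix $0<\alpha<1$. For every $\gamma$-expanding circuit and every $K\ge1$ there is a scheme with*
$$\log_2n+\log_2\log(K+1)+O(\log^{1-\alpha}n)$$
*bits and the following guarantee. Every input of discrepancy at most $K$ has discrepancy at most 3 after $O(\log(Kn))$ rounds, with probability at least $1-2\exp(-\log^{1-\alpha}n)$.*

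**Theorem 2.6.** *For every $\gamma$-expanding circuit and every integer $2\le D\le(\log n)/e$ there is a deterministic rule with the following guarantee. For every $K\ge1$, every input of discrepancy at most $K$ has discrepancy at most $D$ after $O(\log K+L_D^5\log n)$ rounds.*

Theorems 2.5 and 2.6 are existence statements, and their rules depend on the whole circuit.

**Application to Balancing Circuits.** Given $C$, apply Theorem 2.4 with $K=\lfloor c'\log n\rfloor$, where $c'>0$ is so small that $cL_K/\log L_K\ge C$. This gives the first part of the simplified theorem. Applying it with $K=D+1$ gives the lower bound in the third part.

**Application to Random Matchings.** Theorem 2.4 holds for all sequences of matchings of $G_{n,\Delta}$. It therefore covers every realization of the random matching model that is fixed before the input is chosen. If the matchings are drawn afterwards, their random bits count towards the seed.

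### 2.4 Comparison of our Techniques with Previous Work

We take from [PS00] the idea of following an input that is divided into ordered classes. To refute sorting, it suffices to find two adjacent keys that are never compared. In terms of loads this only gives discrepancy 2. We must instead maintain up to $\Theta(\log n)$ layers of tokens, each supporting the next. We control their total size with a vertex ordering of small weak colouring number, a notion due to Kierstead and Yang [KY03].

Theorem 2.5 is Newman's sampling argument [New91] applied to Theorem 2.3. Theorem 2.6 uses expansion between consecutive levels, as in [AKS83, GLM+99]. It also uses routing along random walks, as in [ACG94], and the local lemma over connected sets, as in [BL06]. The additional idea is to let the rounding rule split each unit of height into many levels.

## 3 An Outline of the Analysis

### 3.1 The Main Steps

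For the lower bound, we ask how many initial tokens are needed to give a node load $h$ at time $t$. It always suffices to give load $h$ to both nodes that feed into it. Repeating this doubles the cost in every round, which is too expensive.

At each height we therefore divide the nodes into $m$ ordered classes that move with the process. During a window of $s$ rounds, one class visits only a small part of the graph, and this part is almost a forest (Section 5). We show that the cost within a class grows by a factor of only $O(s^2)$ per window (Lemma 6.2).

Demands on earlier classes or lower heights can cost a factor $2^{s+1}$. However, a chain of demands can descend at most $mK$ times. Hence
$$s^{O(T/s)}\cdot2^{(s+1)mK}$$
tokens suffice to keep the maximum load at $K$ for $T\ge s\ge2$ rounds (Proposition 6.1). For $T=C\log n$, we take $s$ and $m$ to be large constants and $K$ a small multiple of $\log n$. The bound is then at most $n^{\varepsilon/2}$.

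For the deterministic rule, we give the stacks of tokens $m$ colours and award the excess token to the smaller colour. This splits every height into $m$ levels, and tokens only move to lower levels. In $O(\log^4m)$ rounds we can make consecutive colours meet along an expander (Lemma 7.2). Rounding then costs only $O(\log n)$ levels, which is $O(\log n/m)$ units of height.

### 3.2 Combining the Steps

The hard input for one seed has at most $n^{\varepsilon/2}$ tokens. By monotonicity, the pointwise maximum of the hard inputs for $n^{1-\varepsilon}$ seeds is hard for all of them. It still has fewer than $n$ tokens, so its minimum load stays 0.

For the upper bound, we run the coloured rule in stages with increasing $m$. Each stage reduces the bound on the discrepancy from $D$ to $\lceil2D/3\rceil$.

## 4 Summary and Open Problems

On random circuits of constant period, with polynomial initial discrepancy, memoryless rounding needs $(1+o(1))\log_2n$ random bits to reach constant discrepancy within the spectral bound. Removing the randomness costs a factor $(\log\log n)^{\Theta(1)}$ in time.

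The exponent of $\log\log n$ remains between $1-o(1)$ and $5$. We also do not know an explicit scheme with $O(\log n)$ bits that matches Theorem 2.5. Finally, our lower bound relies on monotonicity, and it does not address rules that keep a few bits of state per edge.

## 5 Sparse Sets and Vertex Orderings

For positive integers $s,m$, call $G$ *$(s,m)$-sparse* if every set $S$ of at most $(s+1)\lceil n/m\rceil$ nodes spans at most $(1+\frac1{30s})|S|$ edges. The first lemma is a standard first-moment estimate.

**Lemma 5.1.** *There is $a=a(\Delta)\ge1$ such that the following holds with probability $1-o(1)$. For every integer $1\le s\le\log\log n$, the graph $G_{n,\Delta}$ is $(s,m)$-sparse for some $m$ with $(s+1)m\le e^{as}$.*

*Proof.* Put $p=30s$, $\beta=e^2\Delta$ and $\rho=\beta^{-(p+1)}$. A set of $k\le\rho n$ nodes violates the edge bound only if it spans at least $k+j$ edges, where $j=\lfloor k/p\rfloor+1$.

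There are at most $\Delta k^2/2$ ways to choose one of the matchings and a pair of nodes in the set. Any $k+j$ such choices all occur with probability at most $(2/n)^{k+j}$, because $k\le n/2$. Using $k<pj$, the expected number of violating sets of size $k$ is at most
$$\left(\frac{en}{k}\right)^k\left(\frac{e\Delta k}{n}\right)^{k+j}=\beta^k\left(\frac{e\Delta k}{n}\right)^j\le\left(\frac{k}{e\rho n}\right)^j.$$

The terms with $k\le p\log n$ sum to at most $(p\log n)^2/(\rho n)$. Each remaining term is at most $e^{-k/p}$, so these sum to at most $2p/n$. Since $1/\rho$ is polylogarithmic in $n$, the total over all $s$ is $o(1)$.

Finally, let $m=\lceil2(s+1)/\rho\rceil$. Then $(s+1)\lceil n/m\rceil\le\rho n$ and $(s+1)m=e^{O(s)}$. ∎

For a graph $H$ with linearly ordered nodes, let $H_u$ be the subgraph induced by the nodes $v\ge u$.

**Lemma 5.2.** *Suppose that every node set $S$ of $H$ spans at most $(1+\frac1{30s})|S|$ edges. Then the nodes can be ordered so that, for every $v$, at most $2s+2$ nodes $u\le v$ satisfy $\operatorname{dist}_{H_u}(u,v)\le2s$.*

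*Proof.* We first find a set $Z$ such that $H-Z$ is a forest and the nodes of $Z$ have pairwise distance greater than $4s$. We use induction on the number $k$ of nodes.

If some node has degree at most one, delete it and apply induction. If some component is a cycle, delete it, apply induction, and add one of its nodes to $Z$.

Otherwise put $\delta=1/(30s)$. All degrees are at least two and $\sum_v(\deg v-2)\le2\delta k$. Thus at most $2\delta k$ nodes have degree three or more, and their degrees sum to at most $6\delta k$. The nodes of degree two therefore form at most $3\delta k$ paths. One of these paths has at least
$$\frac{1-2\delta}{3\delta}=10s-\frac23\ge8s+1$$
nodes. Delete $8s+1$ consecutive nodes of it, apply induction, and add the middle deleted node to $Z$.

The middle node has distance greater than $4s$ from all remaining nodes. A cycle, or a path between remaining nodes, that uses one deleted node must use all of them. So $Z$ has both required properties.

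Now root each tree of $H-Z$. Put $Z$ first in the order, followed by the other nodes in order of non-decreasing depth. Suppose that $u\le v$ and $\operatorname{dist}_{H_u}(u,v)\le2s$. At most one such $u$ lies in $Z$. If $u\notin Z$, then $H_u$ avoids $Z$, and $u$ has minimum depth on the tree path from $u$ to $v$. Hence $u$ is $v$ or one of its $2s$ nearest ancestors. ∎

## 6 Maintaining a High Load with Few Tokens

**Proposition 6.1.** *Let $G$ be $(s,m)$-sparse. Fix any sequence of matchings of $G$, any rule, and integers $K\ge1$ and $T\ge0$. There is an input in $\{0,\dots,K\}^V$ with at most*
$$\left(2(s+1)^2+1\right)^{\lceil T/s\rceil}\cdot2^{(s+1)mK}$$
*tokens whose maximum load after $T$ rounds is $K$.*

We begin with a single height $h\ge1$. Suppose that before round $t$ the nodes of a set $A$ have load $h$ and all others have load $h-1$. Let $F_h^{(t)}(A)$ be the set of nodes with load $h$ after the round. This map has three properties.

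- **Conservation.** It preserves the size of $A$.
- **Monotonicity.** It preserves inclusion.
- **Locality.** Whether $v$ lies in the image depends only on whether $v$ and its partner in round $t$, if it has one, lie in $A$.

Partition $V$ into $m$ parts of size at most $\lceil n/m\rceil$. For $0\le j\le m$, let $U^{(0)}_{h,j}$ be the union of the first $j$ parts, and put
$$U^{(t)}_{h,j}=F_h^{(t)}\big(U^{(t-1)}_{h,j}\big).$$
These sets remain nested and keep their sizes. We call $U^{(t)}_{h,j}\setminus U^{(t)}_{h,j-1}$ the *class $j$* at height $h$ and time $t$. For each $h$ and $t$, the classes partition $V$.

**Lemma 6.2 (Key Lemma).** *Let $G$ be $(s,m)$-sparse, and fix a height $h$ and a time $t$. There are sets $R_h(w)\subseteq V$, for $w\in V$, such that every node lies in at most $2(s+1)^2$ of them. Moreover, if $w$ has class $j$ at time $t+s$, then:*

1. *all nodes of $R_h(w)$ have class $j$ at time $t$;*
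2. *if at time $t$ the loads are $h$ on $U^{(t)}_{h,j-1}\cup R_h(w)$ and $h-1$ elsewhere, then $w$ has load $h$ at time $t+s$.*

*Proof.* Every node has exactly one class at time $t$, so we may treat the classes separately. Fix $j$, and let $C_i$ be class $j$ at time $t+i$. For $A\subseteq C_{i-1}$ define
$$f_i(A)=F_h^{(t+i)}\big(U_{h,j-1}^{(t+i-1)}\cup A\big)\setminus U_{h,j-1}^{(t+i)}\ \subseteq\ C_i.$$
The maps $f_i$ inherit conservation, monotonicity and locality.

The graph $H=G[C_0\cup\dots\cup C_s]$ has at most $(s+1)\lceil n/m\rceil$ nodes. Order them by Lemma 5.2, and let $W_u$ be the node set of $H_u$.

For a set $W$ of nodes of $H$, the *run confined to $W$* discards every token that leaves $W$:
$$A_0(W)=C_0\cap W,\qquad A_i(W)=f_i(A_{i-1}(W))\cap W.$$
These sets increase with $W$. We have $A_s(\emptyset)=\emptyset$ and $A_s(V(H))=C_s$. Hence every $w\in C_s$ has a unique *pivot* $u$ with
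$$w\in A_s(W_u)\setminus A_s(W_u\setminus\{u\}).$$

Fix $u$ and put $E_i=A_i(W_u)\setminus A_i(W_u\setminus\{u\})$. Then $E_0\subseteq\{u\}$ and
$$E_i\subseteq\{u\}\cup\Big(f_i(A_{i-1}(W_u))\setminus f_i(A_{i-1}(W_u\setminus\{u\}))\Big).$$
Conservation and monotonicity give $|E_i|\le|E_{i-1}|+1$. By locality, each node of $E_i\setminus\{u\}$ lies in $E_{i-1}$ or is matched to a node of $E_{i-1}$. Therefore $u$ is the pivot of at most $s+1$ nodes, and each of them is within distance $s$ of $u$ in $H_u$.

For $w$ with pivot $u$, define
$$R_h(w)=\{v\in C_0\cap W_u:\operatorname{dist}_{H_u}(v,w)\le s\}.$$
The first statement is immediate.

In a run confined to $W_u$, locality shows that the final state of $w$ depends only on the initial states within distance $s$ of $w$ in $H_u$. So the confined run still ends with a token on $w$ if it starts from $R_h(w)$ in place of $C_0\cap W_u$. By monotonicity, the same holds when no tokens are discarded. This proves the second statement.

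Finally, if $v\in R_h(w)$, then the pivot $u$ of $w$ satisfies $u\le v$ and $\operatorname{dist}_{H_u}(u,v)\le2s$. Given $v$, there are at most $2s+2$ choices for $u$, and then at most $s+1$ choices for $w$. ∎

*Proof of Proposition 6.1.* For $1\le h\le K$, let $\operatorname{cost}_t(w,h)$ be the least number of tokens in an input from $\{0,\dots,K\}^V$ that gives $w$ load at least $h$ at time $t$. The constant input $K$ shows that this is finite. Define
$$\operatorname{rank}_t(w,h)=m(h-1)+j,$$
where $j$ is the class of $w$ at height $h$ and time $t$. This rank lies between $h$ and $mK$.

Consider rounds $t+1,\dots,t+s$. Let $Q(w)$ be the set of nodes from which $w$ can be reached by staying put or crossing the matching edge in each of these rounds. The load of $w$ at time $t+s$ depends only on the loads in $Q(w)$ at time $t$. Every node lies in at most $2^s$ of the sets $Q(w)$.

Let $B(w,h)$ consist of the pairs $(v,h')$ with $v\in Q(w)$, $h'\in\{h-1,h\}$, $h'\ge1$ and $\operatorname{rank}_t(v,h')<\operatorname{rank}_{t+s}(w,h)$. We claim that
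$$\operatorname{cost}_{t+s}(w,h)\le\sum_{v\in R_h(w)}\operatorname{cost}_t(v,h)+\sum_{(v,h')\in B(w,h)}\operatorname{cost}_t(v,h').\tag{6.1}$$

To see this, choose an optimal input for each term on the right and take their pointwise maximum. Let $j$ be the class of $w$ at height $h$ and time $t+s$. By monotonicity, all loads in $Q(w)$ are at least $h-1$ at time $t$. Those in $Q(w)\cap(U^{(t)}_{h,j-1}\cup R_h(w))$ are at least $h$. Lemma 6.2 and monotonicity now give $w$ load at least $h$ at time $t+s$, which proves (6.1).

Put $\theta=2^{-(s+1)}$ and consider the potential
$$\Psi_t=\sum_{w\in V}\sum_{h=1}^K\theta^{\operatorname{rank}_t(w,h)}\operatorname{cost}_t(w,h).$$
As $(w,h)$ varies, a fixed pair $(v,h')$ occurs at most $2(s+1)^2$ times in the first sum of (6.1). Each time, its rank equals that of $(w,h)$. It occurs at most $2^{s+1}$ times in the second sum, each time with strictly smaller rank. Hence
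$$\Psi_{t+s}\le\left(2(s+1)^2+2^{s+1}\theta\right)\Psi_t=\left(2(s+1)^2+1\right)\Psi_t.$$

Since $\operatorname{cost}_0(w,h)=h$ and $\theta\le1/4$, we have $\Psi_0\le n\sum_{h\ge1}h\theta^h\le n$. At time $T'=s\lceil T/s\rceil$ this gives
$$\frac1n\sum_{w\in V}\operatorname{cost}_{T'}(w,K)\le\theta^{-mK}\left(2(s+1)^2+1\right)^{\lceil T/s\rceil}.$$
Choose $w$ with at most average cost, together with an optimal input for it. The maximum load is at most $K$ initially and at least $K$ at time $T'\ge T$. It therefore equals $K$ at time $T$. ∎

## 7 Reducing the Discrepancy Deterministically

Fix a $\gamma$-expanding circuit. By Lemma A.2, every rule reaches discrepancy at most some integer $D_0=O(\log n)$ within $O(\log(Kn))$ rounds. The following proposition continues from there.

**Proposition 7.1.** *For every integer $3\le D\le D_0$ there is a rule that takes every load vector of discrepancy at most $D$ to discrepancy at most $\lceil2D/3\rceil$. It uses $O\big(\log n\cdot\log^4(2+\frac{\log n}{D})\big)$ periods of the circuit.*

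### 7.1 Stacks, Colours and Levels

We regard the tokens on a node as a *stack*, named after the node where it starts. Stack $v$ has a colour $\chi(v)\in\{0,\dots,m-1\}$. Two stacks *meet* when their current nodes are matched, and then the following happens.

1. Their loads are averaged. The excess token goes to the stack of smaller colour. If the colours agree, it goes to the stack that had more tokens.
2. The two stacks may exchange places, according to a *schedule* fixed in advance.

The positions of the stacks do not depend on the loads. So the node that receives the excess token is determined by the round, the edge and the two loads. This is therefore a rule in the sense of Definition 2.1.

The slot at height $h\ge1$ in stack $v$ has *level* $m(h-1)+\chi(v)$. We use two facts.

- **(L1)** After two stacks of different colours meet, their tokens occupy the lowest-level slots of the pair.
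- **(L2)** Every token that changes stacks moves to a strictly lower level.

Fact (L1) holds because the levels of the two stacks alternate, starting with the smaller colour. It implies (L2) for different colours. For equal colours, the heavier stack keeps the ceiling, so each vacated slot is higher than each newly filled slot.

**Lemma 7.2.** *There is a constant $m_0\ge6$ such that the following holds for $m_0\le m\le n^{1/4}$ and $N=n/m$. There are a colouring and a schedule of $O(\log^4m)$ periods that returns every stack to its starting node. During this schedule, for every colour $j$ and each choice of sign, every set $S$ of stacks of colour $j$ meets at least $\min\{2|S|,\,0.9N\}$ distinct stacks of colour $j\pm1\pmod m$.*

We call one execution of this schedule a *phase*. The lemma is proved in Section 7.3.

### 7.2 Reducing the Discrepancy from $D$ to $\lceil2D/3\rceil$

*Proof of Proposition 7.1.* Let $m=m_0+\lceil120\log n/D\rceil$ and run $33mD=O(\log n)$ phases. This takes the stated number of periods.

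The rule commutes with adding a constant to all loads, so assume that the loads lie in $\{0,\dots,D\}$. Replacing each load $x$ by $D-x$ and each colour $j$ by $m-1-j$ preserves both the rule and the conclusion of Lemma 7.2. We may therefore also assume that there are at most $nD/2=NmD/2$ tokens.

**One phase.** Let $Y(\ell)$ and $Y'(\ell)$ count the tokens at level at least $\ell$ before and after a phase. Put $a_\ell=Y(\ell)-Y(\ell+1)$. Fix $\ell\ge1$. By (L2), $J=Y(\ell)-Y'(\ell)\ge0$ is the number of tokens that fall from level at least $\ell$ to a level below $\ell$.

At least $a_\ell-J$ slots of level $\ell$ stay occupied throughout the phase. Let $S$ be the set of their stacks. By (L1), a stack of colour $(\ell-1)\bmod m$ that meets a member of $S$ has its slot of level $\ell-1$ occupied after the meeting. By (L2), at most $a_{\ell-1}+J$ such slots are ever occupied during the phase. Lemma 7.2 gives
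$$\min\{2(a_\ell-J),\,0.9N\}\le a_{\ell-1}+J.$$
Since $J\ge0$, it follows that $3J\ge\min\{2a_\ell,0.9N\}-a_{\ell-1}$. Equivalently,
$$Y'(\ell)\le\max\left\{\tfrac13Y(\ell-1)+\tfrac23Y(\ell+1),\ \ \tfrac13Y(\ell-1)+\tfrac23Y(\ell)-0.3N\right\}.\tag{7.1}$$

**A moving upper bound.** Define
$$\phi(y)=0.8\min\{1,(4/5)^y\},\qquad g(y)=\int_y^\infty\phi(z)\,dz.$$
The function $\phi$ is non-increasing and satisfies $\phi(y+1)\ge\frac45\phi(y)$. Therefore
$$\tfrac13g(y-1)+\tfrac23g(y+1)\le g(y)+\left(\tfrac5{12}-\tfrac8{15}\right)\phi(y)=g(y)-\tfrac7{60}\phi(y),$$
$$\tfrac13g(y-1)+\tfrac23g(y)-0.3\le g(y)-\tfrac1{30}.$$
Both right-hand sides are at most $g(y)-\phi(y)/24\le g(y+\frac1{24})$.

Consider the bound
$$Y(\ell)\le Ng(\ell-z)\qquad\text{for all }\ell\ge0.\tag{7.2}$$
We have $g(-y)\ge0.8y$ for $y\ge0$. So (7.2) holds initially with $z=2mD$, because $Y(0)\le NmD/2$ and $Y(mD)=0$.

By (7.1) and the inequalities above, one phase replaces $z$ by $z-\frac1{24}$ for all $\ell\ge1$. For $\ell=0$, the bound holds whenever $z\ge\frac58mD$. After $33mD$ phases, (7.2) thus holds with $z=\frac58mD$.

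For $y\ge5\log n$ we have $Ng(y)\le4N(4/5)^y<1$. Hence every token now has level below
$$\tfrac58mD+5\log n\le\tfrac23mD.$$
Its height $h$ satisfies $h-1<2D/3$, that is, $h\le\lceil2D/3\rceil$. ∎

### 7.3 Constructing a Phase

*Proof of Lemma 7.2.* Put
$$r=2\lceil(2/\gamma)\log m\rceil,\qquad B=(\Delta+1)^{2r},\qquad q=\lceil100\log B\rceil.$$
Then $(1-\gamma)^r\le m^{-4}$, and both $r$ and $q$ are $O(\log m)$. A ball of radius $2r$ has at most $B=m^{O(1)}$ nodes. We write $\mathbf P^i(v,S)=\sum_{u\in S}\mathbf P^i_{v,u}$.

**Colours.** Colour the nodes independently and uniformly, and let $V_j$ be the set of nodes of colour $j$. Each row of $\mathbf P^{r/2}$ has squared norm at most $1/n+m^{-4}\le2m^{-4}$. By Hoeffding's inequality,
$$\Pr\left[\,|\mathbf P^{r/2}(v,V_j)-1/m|>0.01/m\,\right]\le2e^{-10^{-4}m^2}.$$
Each of these events shares variables with at most $mB$ others. If $m_0$ is large enough, the local lemma gives a colouring that avoids them all. Fix this colouring. By averaging,
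$$0.99/m\le\mathbf P^i(v,V_j)\le1.01/m\qquad\text{for all }v,\ j\text{ and }i\ge r/2.\tag{7.3}$$

**Walks.** For every node $v$ and each sign, independently sample $q$ walks of length $r$ from $v$. Each walk follows $\mathbf P$, conditioned on ending in $V_{\chi(v)\pm1}$. We define two kinds of bad events.

Call a nonempty set $S\subseteq V_j$ *linked* if it becomes connected when its nodes at distance at most $2r$ are joined. For a linked set of size $k$ and a sign, let $\mathcal A_{S,\pm}$ be the event that the corresponding walks have fewer than $\min\{2k,0.9N\}$ distinct endpoints. For a fixed set $W$ of such a size, the eigenvalue bound gives
$$\sum_{v\in S}\mathbf P^r(v,W)\le\frac{k|W|}{n}+m^{-4}\sqrt{k|W|}\le\frac{0.91k}{m}.$$
By (7.3) and the AM–GM inequality, all $qk$ walks end in $W$ with probability at most $0.92^{qk}\le B^{-8k}$. At most $kB$ nodes are reachable from $S$, so there are at most $(eB/2)^{2k}\le B^{3k}$ relevant sets $W$. Thus $\Pr[\mathcal A_{S,\pm}]\le B^{-5k}$.

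Let $\mathcal C_w$ be the event that more than $13q(r+1)$ walks visit $w$. For one sign, the expected number of walks that are at $w$ after $i$ steps is at most
$$\frac{qm}{0.99}\sum_j\mathbf P^i(w,V_j)\,\mathbf P^{r-i}(w,V_{j\pm1})\le\frac{1.01}{0.99}\,q.$$
Here we used the symmetry of $\mathbf P$, and applied (7.3) to whichever of $i$ and $r-i$ is at least $r/2$. So at most $2.1q(r+1)$ walks visit $w$ in expectation. The Chernoff bound gives $\Pr[\mathcal C_w]\le2^{-13q(r+1)}\le B^{-5}$.

We apply the local lemma with weight $B^{-3|S|}$ for $\mathcal A_{S,\pm}$ and weight $B^{-3}$ for $\mathcal C_w$. The events that involve the walks of one fixed node have total weight at most
$$B\cdot B^{-3}+2\sum_{k\ge1}(eB)^{k-1}B^{-3k}\le2B^{-2}.$$
The event $\mathcal A_{S,\pm}$ involves the walks of $k=|S|$ nodes, and $\mathcal C_w$ involves those of at most $B$ nodes. The hypothesis of the local lemma follows from
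$$B^{-5k}\le B^{-3k}(1-2B^{-2})^k\qquad\text{and}\qquad B^{-5}\le B^{-3}(1-2B^{-2})^B.$$
Fix walks that avoid all bad events.

An arbitrary set $S\subseteq V_j$ splits into maximal linked sets, whose walks have disjoint sets of endpoints. So, for each sign, the walks from $S$ have at least $\min\{2|S|,0.9N\}$ endpoints.

**Schedule.** Shorten every walk to a simple path with the same ends. Each path intersects $O(qr^2)=O(r^3)$ others. We can therefore split the paths greedily into $O(r^3)$ groups of node-disjoint paths.

Process the groups one at a time. On each path of the current group, exchange stacks along its edges in order, and then undo these exchanges in reverse order. Allow one period per exchange, and make no other exchanges. The stacks from the two ends of each path meet, and all stacks return to their starting nodes. A group takes at most $2r$ periods, so the total is $O(r^4)$. ∎

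## 8 Proofs of the Main Results

*Proof of Theorem 2.4.* Assume the conclusion of Lemma 5.1. Write $L=L_K$, and set
$$s=\lfloor L/(2a)\rfloor,\qquad T=\lfloor c\log n\cdot L/\log L\rfloor.$$
For small $c$ we have $L\ge\log(1/c)\ge4a$. Hence $1\le L/(4a)\le s\le\log\log n$. So the graph is $(s,m)$-sparse for some $m$ with
$$(s+1)mK\le e^{L/2}K=\sqrt{K\log n}\le\sqrt c\,\log n.$$
Moreover,
$$\lceil T/s\rceil\log\left(2(s+1)^2+1\right)=O\left(c\log n+\log\log\log n\right),$$
where the implied constant depends only on $\Delta$.

Choose $c$ sufficiently small. For each seed, Proposition 6.1 then gives an input in $\{0,\dots,K\}^V$ with at most $n^{\varepsilon/2}$ tokens whose maximum load at time $T$ is $K$. Let $x^{(0)}$ be the pointwise maximum of these inputs.

By Lemma A.1, under every seed the maximum load equals $K$ at all times up to $T$. The number of tokens is at most $n^{1-\varepsilon}\cdot n^{\varepsilon/2}<n$, so the minimum load is always 0. ∎

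*Proof of Theorem 2.5.* Let $p=\exp(-\log^{1-\alpha}n)$, and let $\tau=O(\log(Kn))$ be the time in Theorem 2.3. An *orientation table* fixes the receiver of the excess token for every matching edge in rounds $1,\dots,\tau$. Such a rule commutes with adding a constant to all loads. It therefore suffices to consider the $(K+1)^n$ inputs in $\{0,\dots,K\}^V$.

Let $R$ be the least power of two greater than $3n\log(K+1)/p$, and sample $R$ independent uniform tables. On a fixed input, each table fails to reach discrepancy 3 with probability at most $p$. By the Chernoff bound, at least $2pR$ tables fail with probability at most $e^{-pR/3}<(K+1)^{-n}$.

So some list of $R$ tables has fewer than $2pR$ failures on every input. The scheme uses $\log_2R$ bits to select a table from this list. ∎

*Proof of Theorem 2.6.* Concatenate the rules of Proposition 7.1 for the parameters $D_0,D_1,\dots$, where $D_{i+1}=\lceil2D_i/3\rceil$. Stop as soon as $D_i\le D$.

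Since $D_{i+1}-2\le\frac23(D_i-2)$ and the $D_i$ are integers, there are $O(L_D)$ stages. Each takes $O(L_D^4\log n)$ rounds. Repeat the whole sequence periodically.

By Lemma A.2, the discrepancy is at most $D_0$ after $O(\log(Kn))$ rounds. The next complete repetition reduces it to at most $D$, and it never increases afterwards. ∎

## Appendix A: Standard Tools

### A.1 Basic Properties of the Process

**Lemma A.1.** *Under any rule, a round preserves the pointwise order of load vectors. It does not increase the maximum load or decrease the minimum load.*

*Proof.* Let $x\le y$ and consider a matching edge. If $x$ and $y$ agree on both ends, then so do the outcomes. Otherwise their sums on the edge satisfy $\sigma<\sigma'$, and hence $\lceil\sigma/2\rceil\le\lfloor\sigma'/2\rfloor$. The other claims follow by comparison with constant vectors. ∎

**Lemma A.2** (cf. [RSW98]). *In a $\gamma$-expanding circuit, every $x\perp\mathbf 1$ satisfies*
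$$\|x\mathbf M^{(1)}\cdots\mathbf M^{(\Delta)}\|_2^2\le(1-\gamma/\Delta)\|x\|_2^2.$$
*Under any rule, an input of discrepancy at most $K$ has discrepancy $O(\log n)$ after $O(\log(Kn))$ rounds.*

*Proof.* Let $y_0=x$ and $y_i=y_{i-1}\mathbf M^{(i)}$. Each $\mathbf M^{(i)}$ is an orthogonal projection whose range contains $y_i$. Hence
$$\|x-x\mathbf M^{(i)}\|_2^2\le\|x-y_i\|_2^2\le\Delta\sum_{j=1}^\Delta\|y_{j-1}-y_j\|_2^2=\Delta\left(\|x\|_2^2-\|y_\Delta\|_2^2\right).$$
The average of the left side over $i$ is $x(\mathbf I-\mathbf P)x^T\ge\gamma\|x\|_2^2$. This proves the first claim.

Consequently, there is a multiple $t_0=O(\log n)$ of $\Delta$ such that $t_0$ rounds of exact averaging divide the discrepancy by at least $n$. Rounding changes each load by at most $1/2$ per round, and averaging does not increase the maximum norm of an error. So $t_0$ discrete rounds take discrepancy $D$ to at most $D/n+t_0$. After $\lceil\log K/\log n\rceil$ such blocks, the discrepancy is at most $2t_0+1$. ∎

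### A.2 Probabilistic and Counting Tools

The following facts are standard; for the first three see [AS16, MU05].

- **Hoeffding's inequality.** If $X$ is a sum of independent variables $X_i\in[0,a_i]$, then $\Pr[|X-\mathbf EX|\ge\delta]\le2\exp(-2\delta^2/\sum_ia_i^2)$.
- **Chernoff bounds.** Let $X$ be a sum of independent indicators with $\mathbf EX\le\mu$. Then $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\mu$.
- **Local lemma.** Consider finitely many events determined by independent variables, with weights $y_E\in[0,1)$. Suppose that $\Pr[E]\le y_E\prod_{E'}(1-y_{E'})$ for every $E$, where $E'$ ranges over the other events that share a variable with $E$. Then with positive probability none of the events occurs. In particular, this holds if each event has probability at most $p$, shares variables with at most $d$ others, and $ep(d+1)\le1$.
- **Connected sets.** In a graph of maximum degree at most $B$, each node lies in at most $(eB)^{k-1}$ connected sets of size $k$.
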